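# The Error–Effort Limit of Fault Tolerant Control under Bounded Position Noise, and an Adaptive PD-like Controller That Approaches It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The article determines how accurately a fault of unknown size can be accommodated when the only measurement is the position error, corrupted by noise of known amplitude $\nu$. The plants have any order, a globally Lipschitz drift, and a constant input gain in a known range. The input must stay below a budget $\gamma(D)$ whenever the fault stays below $D$. Let $\gamma^*(D)$ be the number of times $\gamma$ must be applied to the nominal disturbance level in order to reach $D$. Fix $\varepsilon\in(0,1)$, and suppose that $\gamma(D)/D$ is nondecreasing and sufficiently large and that the drift is sufficiently slow. Then every causal controller has a worst-case error of at least $(2-\varepsilon)\nu\gamma^*(D)-4\nu$. Conversely, one adaptive PD-like controller keeps the error below $(2+\varepsilon)\nu\gamma^*(D)+6\nu$ for all $D$ simultaneously. The optimal error therefore grows like $\log D$ for a large proportional budget and like $\log\log D$ for a quadratic one. The controller also brings the error below $6\nu$ under steady faults of any size, and it recovers its nominal gains within a fixed time after a fault ends. No controller achieves an error bound independent of the fault size, even without a budget.

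## 1 Introduction

Raising the gains of an existing loop is one of the simplest ways to accommodate a fault [2], and it underlies many adaptive PID-like designs [3, 4]. Dallabona, Puig, Blanke and Papageorgiou [1] raise the gains of a PD controller through a residual-driven gate, couple them so as to preserve damping, and discharge them by leakage. Their scheme pursues three goals: a small error under faults, no more control action than the fault calls for, and a return to nominal operation. Its tuning rules use an expected fault amplitude, and its analysis uses exact position and velocity. This leaves open how far the three goals are compatible when the fault size is unknown and the sensor is imperfect.

Several methods dispense with a bound on the fault. Adaptive $\lambda$-tracking [5] and deadzone-adapted disturbance suppression [6] give a prescribed ultimate accuracy, using gains that never decrease. Switching control [7], funnel control [8, 9] and prescribed performance control [10] also constrain the transient. Recent funnel designs do so for any relative degree without measured derivatives [11, 12]. These transient guarantees assume that the measurement is exact, or that the noise is regular enough to be absorbed in the reference.

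Noise that is only bounded has been studied mainly in estimation. Switched and adaptive observer gains reduce its effect [13, 14]. Limits on the accuracy of differentiators are known when a bound on the highest derivative is given [15–17]. That bound plays the role of the fault size, which is the quantity missing here.

This work finds the trade-off between error and control effort when that bound is absent. For the plants of Section 2, the article contributes by:

- proving that, at any positive noise level, no causal controller has an error bound independent of the fault size;
- showing that, for large budgets and slow drift, the least possible error is $2\nu$ per iteration of the budget, up to an arbitrarily small relative error and a fixed multiple of $\nu$, for every plant order;
- attaining this limit with a finite-dimensional controller, which for second-order plants is a filtered PD law with constant damping ratio;
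- showing that the same limit applies to the *ultimate* error of controllers whose effort forgets past faults in finite time.

No earlier characterization of this trade-off is known to the author, but several ingredients have precedents. The gate, the discharge and the damping-preserving coupling come from [1]. Gain jumps at threshold crossings go back to [7], and temporarily relaxing the tracking target is familiar from input-constrained control [18]. Hiding one polynomial arc inside the noise is the standard lower-bound argument for differentiators [15, 16]. Here it is iterated against the controller's own reaction.

## 2 Systems Class and Problem Formulation

Consider the tracking error dynamics

$$
e^{(n)}=\xi(t,\mathbf e)+g\,u+f,\qquad y=e+v,\qquad \mathbf e(0)=0, \tag{1}
$$

where $n\ge1$ and $\mathbf e=(e,\dot e,\dots,e^{(n-1)})$. Only $y$ is measured. The signal $f$ collects disturbances and faults, and $v$ is the sensor noise.

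A plant $x^{(n)}=\xi_0(\mathbf x)+gu+f_0$ with reference $x_r$ takes this form with $e=x-x_r$ and $\xi(t,\mathbf e)=\xi_0(\mathbf x_r+\mathbf e)-\xi_0(\mathbf x_r)$. The remaining terms are included in $f$.

**Assumption 1.** There are known constants $\bar g\ge1$, $\Lambda\ge0$ and $\nu>0$ such that:

1. The input gain $g\in[1,\bar g]$ is constant.
2. The drift is measurable in $t$, with $\xi(t,0)=0$ and
$$|\xi(t,\mathbf a)-\xi(t,\mathbf b)|\le\sum_{i=0}^{n-1}\Lambda^{n-i}|a_i-b_i|.$$
3. The noise is right-continuous, and $|v(t)|\le\nu$ for all $t$.
4. The signal $f$ is measurable and locally bounded. No bound on it is known.

A *controller* is any rule that computes $u(t)$ from $y|_{[0,t]}$. It is *admissible* if, for every $f$ and $v$, the loop has exactly one solution on each interval $[0,t)$, $t\le\infty$, and $u$ is locally bounded. It may be nonlinear, time-varying, discontinuous or infinite-dimensional.

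Fix a nominal disturbance level $D_0>0$. A *budget* is a continuous function $\gamma$ on $[D_0,\infty)$ such that

$$
\gamma(D)/D\ \text{ is nondecreasing},\qquad M\triangleq\gamma(D_0)/D_0>1 .
$$

Writing $\gamma^{\circ j}$ for the $j$-fold composition, its *iteration count* is

$$
\gamma^*(D)\triangleq\min\{j\ge0:\ \gamma^{\circ j}(D_0)\ge D\}.
$$

Set $f=0$ for negative times. For $T\in(0,\infty]$, a controller *respects $\gamma$ with memory $T$* if, for every $f$ and $v$ and almost every $t$,

$$
|u(t)|\le\gamma\big(\bar f_T(t)\big),\qquad 
\bar f_T(t)\triangleq\max\Big\{D_0,\ \operatorname*{ess\,sup}_{(t-T,\,t)}|f|\Big\}. \tag{2}
$$

The budget limits overreaction. A finite memory requires, in addition, that the effort come down again after a fault.

> **Problem.** Given a budget $\gamma$, find the smallest error that can be guaranteed for faults of size $D$. Design one controller that achieves it for every $D$ without knowing $D$.

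## 3 Proposed Solution

The controller has two adaptive variables: a time constant $s\in(0,T_0]$, where $T_0\triangleq(\nu/D_0)^{1/n}$, and a set-point offset $c$. They define

$$
\omega=K/s,\qquad d=\nu/s^n\ \ge D_0,\qquad r=y-c .
$$

Here $\omega$ is the bandwidth, $d$ is the fault size for which the current gains are rated, and $r$ is the residual.

The residual passes through $n-1$ identical filtered PD stages:

$$
z_0=r,\qquad \dot\chi_i=\frac{\omega}{\delta}(z_{i-1}-\chi_i),\qquad 
z_i=\delta\chi_i+\frac{\dot\chi_i}{\omega},\qquad u=-\omega^n z_{n-1}, \tag{3}
$$

for $i=1,\dots,n-1$. The design constants are $\delta\in(0,1)$, $K\ge2$ and a threshold $e_{\rm th}\in(2\nu,3\nu]$. Put $B\triangleq3(2/\delta)^{n-1}K^n$. Initially $s=T_0$, $c=0$ and $\chi=0$.

### Gating Mechanism

While $|r|<e_{\rm th}$, both adaptive variables discharge:

$$
\dot s=\begin{cases}1,&s<T_0,\\0,&s=T_0,\end{cases}
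\qquad\quad \dot c=-\frac{\nu}{s}\operatorname{sgn}c, \tag{4}
$$

with $\operatorname{sgn}0=0$. The gate *fires* at the first time $t_k$ at which $|r|\ge e_{\rm th}$. Let $\Delta_k=t_k-t_{k-1}$ be the time since the previous firing, with $\Delta_1=\infty$. At a firing,

$$
c^+=c+e_{\rm th}\operatorname{sgn}r,\qquad \chi^+=0,\qquad 
d^+=\max\Big\{\frac{\gamma(d)}{B},\ \frac{\nu}{\Delta_k^{\,n}}\Big\}, \tag{5}
$$

and $s^+=(\nu/d^+)^{1/n}$. The set-point thus gives way by one threshold, and the gains jump to the level that the budget allows.

**Remark 1.** Since $e$ is continuous, $(e-c)\operatorname{sgn}r$ lies in $[e_{\rm th}-\nu,\ e_{\rm th}+\nu]$ at a firing, before the update. Hence

$$
|e-c^-|\ge e_{\rm th}-\nu\ \text{ and }\ |e-c^+|\le\nu\ \text{ at each firing},\qquad 
|e-c|\le e_{\rm th}+\nu\ \text{ always}. \tag{6}
$$

As $e_{\rm th}>2\nu$, consecutive firings occur at distinct times. Each stage in (3) restarts from zero, so $|\chi_i|\le\sup|z_{i-1}|$ and $|z_i|\le(2/\delta)\sup|z_{i-1}|$. Therefore

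$$
|u|\le3(2/\delta)^{n-1}\nu\,\omega^n=B\,d. \tag{7}
$$

## 4 Main Result

The analysis uses a continuous version of $\gamma^*$, given by Abel's functional equation [19]:

$$
A(D)=\frac{\log(D/D_0)}{\log M}\ \text{ on }[D_0,\gamma(D_0)],\qquad A(\gamma(D))=A(D)+1 .
$$

Appendix A shows that $\gamma^*=\lceil A\rceil$ and

$$
0\le A(D')-A(D)\le\frac{\log(D'/D)}{\log M}\qquad\text{for }D'\ge D\ge D_0. \tag{8}
$$

It also uses the fact that the linear loop can be made to amplify bounded noise by a factor arbitrarily close to one. The proof is in Appendix B.

**Lemma 1.** Let $L_g(p)=g\,p^{-n}\big(\frac{p+\delta}{1+\delta p}\big)^{n-1}$. For every $\eta>0$ there is $\delta\in(0,1)$ with the following property. For all $g\in[1,\bar g]$, the loop (1), (3) with $\xi=0$, $c=0$ and $\omega=1$ is exponentially stable, and the impulse response $h_g$ of $L_g/(1+L_g)$ satisfies

$$\int_0^\infty h_g=1,\qquad \int_0^\infty|h_g|\le1+\eta .$$

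The quantitative bounds below require a large budget and a slow drift:

$$
M\ge M_\varepsilon,\qquad D_0\ge M_\varepsilon\,\nu\Lambda^n. \tag{9}
$$

### 4.1 Performance of the Controller

**Theorem 1.** Let $\varepsilon\in(0,1)$. There are constants $e_{\rm th}/\nu$, $\delta$, $K$ and $M_\varepsilon$, depending only on $n$, $\bar g$ and $\varepsilon$, for which the following holds. Under Assumption 1 and (9), the controller (3)–(5) is admissible. Moreover, with $T=3T_0$:

**(a)** It respects $\gamma$ with memory $T$.

**(b)** For all $t\ge0$,
$$|e(t)|\le(2+\varepsilon)\,\nu\,\gamma^*\big(\bar f_T(t)\big)+6\nu .$$

**(c)** If $\bar f_T(t)=D_0$, then $s(t)=T_0$, $c(t)=0$ and $|e(t)|\le(1+\varepsilon)\nu$.

**(d)** Suppose that the fault is *steady* on $[t_f,t]$, meaning that it keeps one sign and $D/2\le|f|\le D$ for some $D>0$. If $t\ge t_f+T$, then $|e(t)|\le6\nu$. If $\bar f_T(t_f)=D_0$, then $|e|\le10\nu$ on all of $[t_f,t]$.

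**Proof.** Rescale position by $\nu$, time by $T_0$, and $u$, $f$, $\xi$ by $D_0$. Then $\nu=D_0=T_0=1$, $s\le1$, and $\Lambda^n\le1/M_\varepsilon\le1$. Extend the solution to negative times by keeping the loop at rest with $v=0$. Set

$$
\eta=\varepsilon/20,\qquad e_{\rm th}=2+3\eta,\qquad \Theta=\frac{e_{\rm th}}{1-\eta}\le2+6\eta,
$$

and take $\delta$ from Lemma 1.

The letter $C\ge1$ denotes constants that depend only on $n$, $\bar g$, $\eta$ and $\delta$, and in particular not on $K$. The constant $K$ is fixed in Step 3. The constant $M_\varepsilon$ is chosen last, to meet the finitely many requirements stated along the way. Steps 1–4 apply up to any finite number of firings, and Step 4 excludes their accumulation.

*Step 1: the offset is bounded in terms of the gain.* Require $\log B\le\eta\log M$ and $\log M\ge2n\Theta$. Then $\gamma(d)/B\ge d$, so $s$ jumps only downward. Define

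$$\Phi=|c|-\Theta A(d).$$

At a firing, $|c|$ grows by at most $e_{\rm th}$, while (8) gives $A(d^+)\ge A(d)+1-\eta$. Hence $\Phi$ does not increase.

Between firings, $\frac{d}{dt}\log d\ge-n/s$. By (4) and (8),

$$
\dot\Phi\le-\frac1s+\frac{n\Theta}{s\log M}\le-\frac1{2s}\qquad\text{whenever }c\ne0. \tag{10}
$$

Since $\Phi\le0$ whenever $c=0$, it follows that $\Phi\le0$ always. With (6),

$$
|e|\le\Theta A(d)+e_{\rm th}+1,\qquad \Theta A(d)\le\tfrac12\log(1/s). \tag{11}
$$

In particular $|e|\le5/s$, and so

$$
|\xi|\le\Lambda\Big(\frac5s+\sum_{i=1}^{n-1}|e^{(i)}|\Big). \tag{12}
$$

*Step 2: derivatives on a short window.* Suppose that $I=(t-\ell,t)$ contains at most one firing, that $\ell\le s(t^-)/K$, and that $|f|\le D$ on $I$. Then, on $I$ and for $1\le i<n$,

$$
\operatorname{osc}_I e\le12,\qquad \ell^n|u|\le C,\qquad 
\ell^i|e^{(i)}|\le C(1+\ell^nD),\qquad \ell^n|\xi|\le C\Lambda(1+\ell^nD). \tag{13}
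$$

To see this, note that $s$ grows at most at unit rate. Hence $s\ge(K-1)\ell$ on $I$, which gives $\omega\le2/\ell$ and $|\dot c|\le1/\ell$. The first two bounds follow from (6) and (7).

Put $m_i=\ell^i\|e^{(i)}\|_{L^\infty(I)}$ and $m=m_1+\dots+m_{n-1}$. Since $\ell\le1$, (12) gives $\ell^n|\xi|\le\Lambda(5+m)$. Thus (1) yields

$$m_n\le C+\ell^nD+\Lambda(5+m).$$

The interpolation inequality (21) gives $m\le C(1+m_n)$. For $M_\varepsilon$ large, $\Lambda$ is small enough for the term $C\Lambda m$ to be absorbed, and (13) follows.

*Step 3: the loop holds when it is rated for the fault.* Between firings, introduce the time $\tau=\int\omega\,dt$ and the state

$$Z=\big(e-c,\ \dot e/\omega,\ \dots,\ e^{(n-1)}/\omega^{n-1},\ \chi\big),$$

with components numbered from $0$. Then

$$dZ/d\tau=F_gZ+N_gv+P,$$

where $(F_g,N_g)$ is the linear loop of Lemma 1. The perturbation $P$ consists of the terms $-\dot c/\omega$, $-i(\dot\omega/\omega^2)Z_i$ for $1\le i<n$, and $(\xi+f)/\omega^n$.

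Consider an interval without firings on which $|f|\le d$, and let it start at $\tau=0$. The quantities $|\dot c|/\omega$, $|\dot\omega|/\omega^2$, $|f|/\omega^n$ and $1/\omega$ are all at most $1/K$. With (12), this gives $|P|\le C(1+|Z|)/K$.

By compactness of $[1,\bar g]$, $\|\exp(F_g\tau)\|\le C\exp(-\tau/C)$. For $K$ large, variation of constants therefore gives $|Z|\le C(1+|Z(0)|)$. The contribution of $P$ to $Z$ is then at most $C(1+|Z(0)|)/K$.

If $P=0$ and only $Z_0(0)$ is nonzero, then

$$
Z_0(\tau)=Z_0(0)\int_\tau^\infty h_g-\int_0^\tau h_g(\tau')\,v(\tau-\tau')\,d\tau'. \tag{14}
$$

When $|Z_0(0)|\le1$, this is at most $\int|h_g|\le1+\eta$ in absolute value. Let $C_1$ be twice the constant in (13). Fix $K$ so large that the following two statements hold.

- **(H1)** Suppose that $|e^{(i)}|\le C_1(s^+)^{-i}$ for $1\le i<n$ at a firing. Then $|e-c|\le1+2\eta$ and $|Z|\le C$ afterwards, for as long as $|f|\le d$ and no new firing occurs.
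- **(H2)** Suppose that $(t-1,t)$ contains no firing and that $|f|\le1$ there. Then $|e(t)-c(t^-)|\le1+2\eta$.

For (H1), the initial state has $|Z_0|\le1$, $\chi=0$ and $|Z_i|\le C_1/K$. Thus (14) gives $|Z_0|\le1+\eta+C/K$.

For (H2), apply (13) at $t-\frac12$ with $\ell=s/K$. This gives $|Z|\le C$ at that time. The remaining interval has length at least $K/2$ in $\tau$, so at its end $|Z_0|\le1+\eta+C/K+C\exp(-K/(2C))$.

By (6), a firing needs $|e-c|\ge1+3\eta$. It is therefore impossible in either situation.

*Step 4: each firing is justified by the fault.* Let $t_k$ be a firing, and let $|f|\le D$ on $(t_k-2,t_k)$, where $D\ge1$. Put $s_D=D^{-1/n}$. The claim is

$$
d(t_k^-)<D,\qquad \Delta_k\ge\frac{s_D}{CK}. \tag{15}
$$

If $\Delta_k>1$, then $d(t_k^-)=1$, and (H2) excludes $D=1$. Both inequalities follow.

Suppose that $\Delta_k\le1$. Let $s^-$ and $s^+$ be the values of $s$ before and after the firing at $t_{k-1}$, and put $\ell=\min\{s^+,s_D\}$. Require $M\ge BK^n$. The two entries of the maximum in (5) then give

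$$s^+\le s^-/K,\qquad s^+\le\Delta_{k-1}.$$

Thus Step 2 applies on $(t_{k-1}-\ell,t_{k-1})\subset(t_k-2,t_k)$, with $\ell^nD\le1$. It yields $|e^{(i)}(t_{k-1})|\le C_1\ell^{-i}$.

Put $\bar\omega=K/s_D$. There is a time $t'\in[t_{k-1},t_k)$ such that

$$
s>s_D\text{ on }(t',t_k),\qquad |e(t')-c(t')|\le1+2\eta,\qquad |e^{(i)}(t')|\le C\bar\omega^{\,i}\quad(1\le i<n). \tag{16}
$$

If $s^+>s_D$, take $t'=t_{k-1}$. If $s^+\le s_D$, then $\ell=s^+$, and (H1) forbids a firing as long as $s\le s_D$. Hence $s$ exceeds $s_D$ before $t_k$, and $t'$ is the time at which $s=s_D$.

The first part of (16) gives $d(t_k^-)<D$. On $(t',t_k)$, both $|u|$ and $|f|$ are at most $C\bar\omega^n$, and $|\dot c|\le\bar\omega$. By (12), the vector

$$Y=(e-c,\ \dot e/\bar\omega,\ \dots,\ e^{(n-1)}/\bar\omega^{n-1})$$

satisfies $|\dot Y|\le C\bar\omega(1+|Y|)$, with $|Y(t')|\le C$. Its first component must change by at least $\eta$ before the gate fires. Gronwall's inequality gives $t_k-t'\ge1/(C\bar\omega)$, which proves (15).

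Since $f$ is locally bounded, (15) shows that firings do not accumulate. Between firings, the equations for $\mathbf e$ and $\chi$ are globally Lipschitz. The solution is therefore global and unique, and the controller is admissible.

*Step 5: proof of (a)–(c).* Let $D=\bar f_3(t)$, and require $M\ge B(CK)^n$ with $C$ as in (15). By (5) and (15), every firing in $[t-1,t]$ has $d^+\le\gamma(D)/B$. If there is no such firing, then $d(t)=1$. In both cases,

$$
d(t)\le\gamma(D)/B,\qquad\text{and hence}\qquad A(d(t))\le A(D)+1. \tag{17}
$$

Statement (a) follows from (7). Statement (b) follows from (11), because $\Theta\le2+\varepsilon$ and $\Theta+e_{\rm th}+1\le6$.

If $D=1$, then (15) excludes any firing in $[t-1,t]$. Thus $s(t)=1$, and $\Phi\le0$ forces $c(t)=0$. Now (H2) gives (c).

*Step 6: proof of (d).* For $D\le1$ the statements follow from (c). Let $D>1$, and suppose by symmetry that $f>0$.

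Consider a time $t'\le t$ such that, with $\ell=s(t')/K$, the window $(t'-\ell,t')$ lies in $[t_f,t]$. This window contains at most one firing. Indeed, a second firing would set $s<\ell$, giving $s(t')<2\ell\le s(t')$.

For $\Lambda$ small, (13) therefore gives $\ell^ne^{(n)}\ge\ell^nD/4-C$ on the window. The $n$-th difference of $e$ with step $\ell/n$ is an average of $(\ell/n)^ne^{(n)}$, and it is at most $12\cdot2^n$. Hence $\ell^nD\le C$, that is,

$$
d(t')\ge d_*\triangleq\max\{1,\ D/(CK^n)\}. \tag{18}
$$

Put $s_*=d_*^{-1/n}$ and $\Psi=\Phi+\Theta A(d_*)$. On an interval where (18) holds, $\Psi$ has three properties:

- it is nonpositive when $c=0$;
- it does not increase at firings;
- by (10), it decreases at rate at least $1/(2s_*)$ when $c\ne0$.

Require $\log(CK^n)\le\eta\log M$. In both cases of (d), $\bar f_3(t)\le D$. Then (8) and (17) give

$$
|e(t)|\le\Psi(t)+\Theta(1+\eta)+e_{\rm th}+1\le\Psi(t)+5.6. \tag{19}
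$$

If $t\ge t_f+3$, then (18) holds on $[t-1,t]$. Also $\Psi(t-1)\le\Theta A(d_*)\le1/(2s_*)$ by (11). Hence $\Psi(t)\le0$ and $|e(t)|\le6$.

If $\bar f_3(t_f)=1$, then $c(t_f)=0$ by (c). Let $t_a<t_b$ be the first two firings after $t_f$, if they exist. Up to and including $t_b$, one has $|c|\le2e_{\rm th}$, so $|e|\le10$. For $t'\ge t_b$, (5) gives $s(t')\le t'-t_a$, so (18) holds. Hence $\Psi\le2e_{\rm th}\le4.3$ from $t_b$ on, and (19) gives $|e|\le10$. ∎

### 4.2 The Limit for Every Controller

**Theorem 2.** Fix any plant satisfying Assumption 1 and any admissible controller. The controller may know $\xi$ and $g$.

**(a)** For every $E>0$ there are a bounded fault and a noise for which $\sup_t|e(t)|\ge E$.

**(b)** For every $\varepsilon\in(0,1)$ there is $M_\varepsilon$, depending only on $n$, $\bar g$ and $\varepsilon$, with the following property. Suppose that (9) holds and that the controller respects $\gamma$ with memory $T\le\infty$. Then for every $D\ge D_0$ there are a fault with $|f|\le D$ and a noise for which

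$$\sup_t|e(t)|\ge(2-\varepsilon)\,\nu\,\gamma^*(D)-4\nu .$$

If $T<\infty$, the same holds with $\limsup_{t\to\infty}$ in place of $\sup_t$.

**Proof.** Consider (b) first. The fault grows in stages, and the noise conceals each stage until it has moved the output by $2\nu$.

Put $R=24\bar g/\varepsilon$ and $b_0=0$. For $j\ge1$, define

$$
D_j=R\,\gamma(D_{j-1}),\quad b_j=\frac{D_j}{2},\quad a_j=b_j-b_{j-1},\quad 
\ell_j=\Big(\frac{2\,n!\,\nu}{a_j}\Big)^{1/n},\quad t_j=t_{j-1}+\ell_j .
$$

Here $t_0$ is any time such that $f=0$ on $(t_0-T,t_0)$, for example $t_0=0$.

For $M\ge2^n$, one has $a_j\ge D_j/4$ and $\sum\ell_j\le(8\,n!)^{1/n}T_0$. By (9), $\Lambda\sum\ell_j\le1/3$ when $M_\varepsilon$ is large. If a function $q$ starts with $q=\dots=q^{(n-1)}=0$, then over a time span of at most $\sum\ell_j$,

$$
\sum_{i=0}^{n-1}\Lambda^{n-i}|q^{(i)}|\le\big(\exp(1/3)-1\big)\|q^{(n)}\|_\infty\le\tfrac12\|q^{(n)}\|_\infty. \tag{20}
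$$

*Construction.* Scenarios $(f_j,v_j)$, with closed-loop responses $(e_j,u_j)$, are defined recursively. All agree before $t_0$. Scenario $j$ has $f_j=b_j$ and $v_j=\nu$ on $[t_j,\infty)$.

For $j\ge1$, scenario $j$ agrees with scenario $j-1$ before $t_{j-1}$. On $[t_{j-1},t_j)$, let $q(t)=a_j(t-t_{j-1})^n/n!$, and set

$$
v_j=\nu-q,\qquad f_j=b_j+\xi(t,\mathbf e_{j-1})-\xi(t,\mathbf e_{j-1}+\mathbf q),
$$

where $\mathbf q=(q,\dots,q^{(n-1)})$. Since $0\le q\le2\nu$, the noise is allowed. By (20), $|f_j|\le b_j+a_j/2\le D_j$ on this interval, and hence $|f_j|\le D_j$ on $[t_0,\infty)$.

On $[t_{j-1},t_j)$, the function $e_{j-1}+q$ solves (1) with input $u_{j-1}$ and fault $f_j$. Together with $v_j$, it produces the same measurement as scenario $j-1$. Causality and uniqueness give

$$e_j=e_{j-1}+q,\qquad u_j=u_{j-1}\qquad\text{on }[t_{j-1},t_j).$$

Applying (2) to scenario $j-1$ gives $|u_{j-1}|\le\gamma(D_{j-1})$ after $t_0$.

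*Growth of the error.* Let $e^\circ$ be the motion from the state $\mathbf e(t_0)$ with $u=f=0$, and put $\tilde e_j=e_j-e^\circ$. Let $S$ be the essential supremum of $|\tilde e_{j-1}^{(n)}|$ on $[t_0,t_j]$. By (1) and (20),

$$S\le\bar g\,\gamma(D_{j-1})+D_{j-1}+S/2 .$$

Hence $|\xi(t,\mathbf e_{j-1})-\xi(t,\mathbf e^\circ)|\le S/2\le2\bar g\,\gamma(D_{j-1})$. On $[t_{j-1},t_j)$ it follows that

$$
\tilde e_j^{(n)}\ge b_j-3\bar g\,\gamma(D_{j-1})=(1-\varepsilon/4)\,b_j\ge(1-\varepsilon/4)\,a_j .
$$

All derivatives of $\tilde e_j$ up to order $n$ are therefore nonnegative on $[t_0,t_j)$. Each stage adds at least $2\nu(1-\varepsilon/4)$, so after $J$ stages

$$\tilde e_J(t_J)\ge2\nu(1-\varepsilon/4)J .$$

Reversing the signs of $b_j$, $q$ and $v_j$ gives the opposite displacement, with the same $t_J$ and the same $e^\circ$. For one of the two signs, $|e_J(t_J)|\ge2\nu(1-\varepsilon/4)J$.

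*Number of stages.* Let $J$ be the largest index with $D_J\le D$. Require $\log R\le(\varepsilon/4)\log M$. By (8),

$$A(D)\le A(D_{J+1})\le(J+1)(1+\varepsilon/4).$$

Consequently,

$$|e_J(t_J)|\ge(2-\varepsilon)\nu A(D)-2\nu\ge(2-\varepsilon)\nu\gamma^*(D)-4\nu .$$

If $T<\infty$, set $f=0$ for a time $T+1$ after $t_J$, and repeat the construction indefinitely. By causality, later choices do not affect earlier peaks. This proves (b).

For (a), take $t_0=0$ and $\varepsilon=1/2$. Replace $\gamma(D_{j-1})$ by a number $U_{j-1}\ge D_{j-1}$ that bounds $|u_{j-1}|$ on $[0,1]$. Choose it so large that $\ell_j\le2^{-j}/(1+3\Lambda)$. The same argument adds at least $\nu$ per stage, and the number of stages is arbitrary. ∎

### 4.3 The Exact Constant

For a given plant and controller, let $E(D)$ be the supremum of $|e(t)|$ over all times, all noises and all faults with $|f|\le D$. A controller *eventually respects* $\gamma$ if (2) holds with $T=\infty$ after $D_0$ is replaced by some larger level.

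**Corollary 3.** Let $\gamma$ be a budget with $\gamma(D)/D\to\infty$. For every plant satisfying Assumption 1, with no restriction on $\Lambda$,

$$
\inf\ \liminf_{D\to\infty}\frac{E(D)}{\gamma^*(D)}\;=\;\inf\ \limsup_{D\to\infty}\frac{E(D)}{\gamma^*(D)}\;=\;2\nu ,
$$

where the infima are over admissible controllers that eventually respect $\gamma$.

**Proof.** Replace $D_0$ by $\gamma^{\circ j}(D_0)$. This lowers $\gamma^*(D)$ by the constant $j$ for large $D$, and it preserves (2). For $j$ large, (9) holds. Apply Theorems 1 and 2, and let $\varepsilon\to0$. ∎

## 5 Parameter Influence and Tuning Guidelines

### 5.1 Selection of the Budget

The budget determines how the error grows. Under (9), the optimal error is $(2\pm\varepsilon)\nu$ times the count below, up to a fixed multiple of $\nu$. Faults are measured in units of $D_0$, and $\log^*$ is the iterated logarithm.

| Budget $\gamma(D)$ | Count $\gamma^*(D)$ |
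|---|---|
| $MD$ | $\lceil\log D/\log M\rceil$ |
| $MD^p$, $p>1$ | $\log\log D/\log p+O(1)$ |
| $M\exp(D-1)$ | $\log^*D+O(1)$ |

A stable linear loop has both effort and error of order $D$. The first row shows that adaptation reduces the error to order $\log D$ while keeping the effort of order $D$, and that no controller improves on this order.

### 5.2 Selection of $e_{\rm th}$, $\delta$ and $K$

The threshold is placed just above $2\nu$, the width of the noise band. Since each firing moves the offset by one threshold, this choice sets the constant in Theorem 1(b).

The parameter $\delta$ is then reduced until noise alone cannot reach the threshold. Finally, $K$ is increased until the loop is fast compared with the discharge (4). None of these choices involves the fault size.

The term $\nu/\Delta_k^n$ in (5) lets the gain skip levels when firings follow one another quickly. In Step 4, it ensures that the unmeasured derivatives are small at the new bandwidth. It also yields the bound $10\nu$ for an abrupt steady fault. The growth in Theorem 2 is produced by faults that escalate through many scales.

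## 6 Case Study: Positioning System

The results are specialized analytically to the motor of [1], with a constant reference. No simulation is reported. The model is

$$J\ddot\theta=T_m-F_c\tanh(\alpha\dot\theta)-B_v\dot\theta-T_f,$$

where $T_m$ and $T_f$ are the motor and fault torques. In SI units, $J=8.31\times10^{-4}$, $F_c=0.0223$ and $B_v=0.0016$.

Take $u=T_m/J$. The viscous term is the drift, with $\Lambda=B_v/J\approx1.9\ \mathrm{s}^{-1}$. The Coulomb term is bounded and is included in $f$, which is legitimate because Theorem 1 holds along every trajectory. Let $D_0\ge F_c/J\approx27\ \mathrm{rad/s^2}$ and $\gamma$ satisfy (9).

For $n=2$, the law (3) becomes

$$u=-K_p\chi-K_d\dot\chi,\qquad K_p=\delta\omega^2,\qquad K_d=\omega,$$

where $\chi$ is the low-pass filtered residual. The ratio $K_d^2/K_p$ is constant. This is the exact damping-preserving coupling that [1] approximates linearly.

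Suppose that the position noise is at most $\nu=0.01$ rad. Theorem 1 then gives the following guarantees.

- The 150% friction increase studied in [1] has $\gamma^*\le1$. The error stays below $0.09$ rad, within the limit of $0.1$ rad used there.
- An abrupt constant load torque of any size above $3F_c$, arriving during healthy operation, is a steady fault. The error stays within $0.1$ rad throughout, and within $0.06$ rad after a time $3T_0$.
- In both cases, the gains are exactly nominal within $3T_0\le58$ ms of the end of the fault.

## 7 Conclusions

For Lipschitz plants with constant input gain and one noisy position measurement, accuracy, moderate effort and recovery are linked by one law. Under (9), each iteration of the effort budget needed to reach the fault size costs $(2\pm\varepsilon)\nu$ in worst-case error. The constant does not depend on the plant order, and knowing the model does not improve it. A gated PD-like controller attains the bound and forgets each fault in a fixed time.

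The results have several limits. The noise bound must be known. The constants $K$ and $M_\varepsilon$ are not computed, and the proof makes them large. Sampling and actuator dynamics, which cap the usable bandwidth, are not modeled. The lower bound does not cover loops with an independent velocity sensor.

The exact coefficient for a fixed proportional budget remains open, as does the existence of a single controller attaining the infimum in Corollary 3 for every plant order.

## Appendix A: Two Elementary Inequalities

*The Abel function.* A budget is a continuous increasing bijection from $[D_0,\infty)$ onto $[\gamma(D_0),\infty)$, and its iterates tend to infinity. Thus $A$ is well defined, continuous and increasing. Since $A(\gamma^{\circ j}(D_0))=j$, one has $\gamma^*=\lceil A\rceil$.

Inequality (8) holds on $[D_0,\gamma(D_0)]$ by definition. Monotonicity of $\gamma(D)/D$ gives $\gamma^{-1}(D')/\gamma^{-1}(D)\le D'/D$ for $D'\ge D\ge\gamma(D_0)$. By induction, (8) holds between any two consecutive iterates of $D_0$. Adding these inequalities gives the general case.

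*Interpolation.* If $\phi\in W^{n,\infty}(I)$ and $I$ has length $\ell$, then

$$
\ell^i\|\phi^{(i)}\|_\infty\le C_n\big(\operatorname{osc}_I\phi+\ell^n\|\phi^{(n)}\|_\infty\big),\qquad1\le i<n. \tag{21}
$$

This is the classical Landau–Kolmogorov inequality on an interval. To prove it, rescale to $I=[0,1]$ and subtract $\phi(0)$. The Taylor polynomial of degree $n-1$ differs from $\phi$ by at most $\|\phi^{(n)}\|_\infty$, and the same holds for its derivatives. All norms on polynomials of degree below $n$ are equivalent, which gives (21).

## Appendix B: Proof of Lemma 1

For $n=1$, $h_g(t)=g\exp(-gt)$, and the statement is immediate. Let $n\ge2$. Up to a constant factor, the characteristic polynomial of the loop is

$$p^n(1+\delta p)^{n-1}+g(p+\delta)^{n-1},$$

which has degree $2n-1$. Put $W=L_g/(1+L_g)$. As $\delta\to0$, the following estimates hold uniformly in $g\in[1,\bar g]$.

| Circle | $L_g$ | $W$ | Roots inside |
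|---|---|---|---|
| $\lvert p+\delta\rvert=\delta/2$ | $1/L_g=O(\delta)$ | $1+O(\delta)$ | $n-1$ |
| $\lvert p+g\rvert=1/2$ | $g/p+O(\delta)$ | $g/(p+g)+O(\delta)$ | $1$ |
| $\lvert p+1/\delta\rvert=1/(2\delta)$ | $O(\delta)$ | $O(\delta)$ | $n-1$ |

The last column follows from Rouché's theorem. For small $\delta$, the three discs are disjoint and lie in the open left half-plane. They contain all the roots, so the loop is exponentially stable.

Since $W$ is strictly proper, $h_g(t)$ is the sum of the integrals of $W(p)\exp(pt)/(2\pi\mathrm i)$ over the three circles. The constant $1$ contributes nothing to the first integral. Hence

$$
h_g(t)=g\exp(-gt)+O\big(\delta^2\exp(-\delta t/2)\big)+O\big(\delta\exp(-t/2)\big)+O\big(\exp(-t/(2\delta))\big).
$$

Each error term has integral $O(\delta)$, so $\int|h_g|\le1+O(\delta)$. Finally, $\int h_g=W(0)=1$. ∎
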